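# On the largest stable residual scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Dherin and Munn expand a residual network with $n$ blocks in powers of its branch scale $\lambda$, and attribute the instability of deep networks to the number of terms in the expansion. Their count justifies $\lambda=1/n$, and their experiments reach $\lambda=1/\sqrt n$. But terms can cancel, and correlating the weights of different blocks can make them do so. We determine how much this can gain in wide networks with Gaussian weights and ReLU-like activations. Under every correlation across depth, stationary or not, the output explodes once $\lambda\gg n^{-1/4}$. For $\lambda\le n^{-2/9}$, the smallest logarithmic growth over all correlations is exactly of order $\lambda^4n$, and pairing each block with its negative attains this order. The proof rests on a lower bound for ordered tensor products of real vectors. We also characterize the decreasing scale schedules that can be made stable, and give a closed formula for the critical scale of any stationary correlation of the outer weights.

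## 1 Introduction

A residual network [1] can be read as an ensemble of shallower models [2]. Dherin and Munn [3] make this explicit through their Residual Expansion Theorem,

$$(1+\lambda F_n)\circ\cdots\circ(1+\lambda F_1)(z)=z+\lambda\underbrace{\sum_iF_i(z)}_{M_1}+\lambda^2\underbrace{\sum_{i<j}F_j'(z)F_i(z)}_{M_2}+\cdots .$$

The ensemble $M_k$ has at least $\binom nk$ members, which leads them to the scale $\lambda=1/n$. In their experiments $\lambda=1/\sqrt n$ does better, and every larger scale in their sweep diverges. They close by asking about the range of possible scaling laws.

A count of terms bounds the output from above. It does not show that the output must be large. For example, if each block is followed by its negative, then $M_1$ vanishes, although every block keeps its usual distribution. More elaborate correlations might also cancel $M_2$, $M_3$ and so on, and allow scales close to $1$.

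We show that this program stops at $M_2$. Our contributions are as follows.

- We prove that no correlation across depth keeps a wide Gaussian network bounded when $\lambda^4n\to\infty$. The correlation may be nonstationary and tuned to both $n$ and $\lambda$. For $\lambda\le n^{-2/9}$ the optimal growth is $\exp\Theta(\lambda^4n)$; see Theorem 3.1.
- We derive this from a dimension-free lower bound on $(1+x_n)\otimes\cdots\otimes(1+x_1)$ for arbitrary real vectors $x_i$; see Theorem 3.2.
- We show that a decreasing schedule of scales can be made stable exactly when $\sum_i\lambda_i^4<\infty$; see Section 4.1.
- For stationary outer weights and shared inner weights, we show that $M_2$ alone determines the critical scale, and we compute that scale; see Section 4.2.
- We extend the lower bound to the geometric complexity; see Section 4.3.

All results concern initialization. They are stated in the infinite-width limit, except for a version at polynomial width in Appendix B.

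## 2 Related work

**Independent blocks.** For independent weights, $1/\sqrt n$ is known to be the critical scale [4, 5, 6]. With a separate scale for each block, the stability condition is $\sum_i\lambda_i^2<\infty$ [4]. These results use independence to obtain growth at every block. That is unavailable here, because a later block may undo an earlier one.

**Correlated blocks.** Marion et al. [6] treat weights that vary smoothly with depth, for which the scale is $1/n$, and study fractional Gaussian weights numerically. Benning, Nourdin and Peccati [7] prove a depth limit at fixed width for stationary correlations decaying like $k^{-\alpha}$ with $0<\alpha<1$. The scale there is $n^{-1+\alpha/2}$, and blow-up above it is left open. Bayer, Friz and Tapia [8] bound the output from above in terms of the roughness of the weight sequence. We know of no earlier lower bound that covers all correlations.

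**Signatures.** The product in Theorem 3.2 is the discrete signature of Király and Oberhauser [9]. Muça Cirone, Lemercier and Salvi [10] connect signature kernels to wide residual networks with shared Gaussian matrices, and our recursion (1) is a variant of theirs. Identity (5) is the first quasi-shuffle relation for iterated sums [11]. The exponent $1/4$ is familiar from rough path theory, where it is the threshold for the Lévy area of fractional Brownian motion [12].

**Cancelling initializations.** Duplicating neurons with opposite signs is a standard way to make a network vanish at initialization [13]. Our matching construction applies this idea across depth, where the cancellation is only approximate.

## 3 The residual explosion theorem

We study the residual tower of [3] with fully connected branches of width $d$:

$$h_0=z,\qquad h_i=h_{i-1}+\lambda_iV_i\,\sigma(W_ih_{i-1}),\qquad R(z)=h_n .$$

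Unless stated otherwise, $\lambda_i=\lambda\in(0,1]$. The other ingredients are as follows.

- The activation $\sigma$ is Lipschitz and satisfies $\sigma(t)-\sigma(-t)=t$. This includes ReLU, GELU, SiLU and softplus.
- The input $z\sim N(0,I_d)$ is independent of the weights, as it is after a Gaussian linear encoder.
- A *correlation scheme* is a choice of unit vectors $v_1,\dots,v_n,w_1,\dots,w_n\in\mathbb R^n$. It defines $V_i=\sum_av_{ia}G_a$ and $W_i=\sum_aw_{ia}\tilde G_a$, where the $G_a,\tilde G_a$ are independent matrices with i.i.d. $N(0,1/d)$ entries.

Each block therefore has the same law under every scheme, while the correlation matrices $\langle v_i,v_j\rangle$ and $\langle w_i,w_j\rangle$ are arbitrary. The *paired scheme* takes $V_{2t}=-V_{2t-1}$ and $W_{2t}=W_{2t-1}$, with different pairs independent.

By Appendix A, the limits $K_{ij}=\lim_{d\to\infty}\langle h_i,h_j\rangle/d$ exist almost surely and satisfy

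$$K_{ij}=1+\sum_{k\le i,\;l\le j}\lambda_k\lambda_l\langle v_k,v_l\rangle\,\mathbb E[\sigma(u_k)\sigma(u_l)],\tag{1}$$

where $u$ is centered Gaussian with $\mathbb E[u_ku_l]=\langle w_k,w_l\rangle K_{k-1,l-1}$. In particular $K_{0i}=1$, so $K_{ii}-1$ is the limit of $\|h_i-z\|^2/d$ and $K_{ii}\ge1$. Throughout, $c$ and $C$ denote positive constants that depend at most on $\sigma$.

**Theorem 3.1 (The Residual Explosion Theorem).**

1. *Every correlation scheme satisfies*
$$\log K_{nn}\ge c\min\{\lambda^4n,\ \lambda^2\sqrt n\}.$$
2. *If $\lambda\le n^{-2/9}$, every correlation scheme satisfies $\log K_{nn}\ge c\lambda^4n$.*
3. *For even $n$, the paired scheme satisfies $\log K_{nn}\le C\lambda^4n$, and $\log K_{ii}\le C(\lambda^4n+\lambda^2)$ for all $i\le n$.*

The lower bounds come from an inequality in the tensor algebra $\bigoplus_{m\ge0}\mathcal E^{\otimes m}$ of a real Euclidean space $\mathcal E$. Each level carries its Euclidean norm, and different levels are orthogonal. We identify $2$-tensors with matrices, so $\|\cdot\|$ is the Frobenius norm on them. For $x_1,\dots,x_n\in\mathcal E$, put

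$$P=(1+x_n)\otimes\cdots\otimes(1+x_1),\qquad \Sigma=\sum_ix_i\otimes x_i .$$

The level-$m$ part of $P$ is $P_m=\sum_{i_1<\dots<i_m}x_{i_m}\otimes\cdots\otimes x_{i_1}$. Since the vectors are real,

$$\|\Sigma\|^2=\sum_{i,j}\langle x_i,x_j\rangle^2\ge\sum_i\|x_i\|^4.\tag{2}$$

**Theorem 3.2 (Product inequality).** *There is an absolute constant $c>0$ with the following properties.*

*(a) If all $\|x_i\|\le1$, then $\log\|P\|\ge c\min\{\|\Sigma\|^2,\|\Sigma\|\}$.*

*(b) If all $\|x_i\|=\mu\le n^{-2/9}$, then $\log\|P\|\ge c\mu^4n$.*

**Proof of Theorem 3.1.** Set $x_i=\frac12\lambda_i\,v_i\otimes w_i$. On matrices indexed by $0,\dots,n$, define

$$(\mathcal TX)_{ij}=\sum_{k\le i,\;l\le j}\langle x_k,x_l\rangle X_{k-1,l-1}.$$

By the Schur product theorem, $\mathcal T$ preserves the positive semidefinite order $\succeq$.

The function $\sigma(t)-t/2$ is even, so its value at $u_k$ is uncorrelated with every $u_l$. Hence $(\mathbb E[\sigma(u_k)\sigma(u_l)])\succeq\frac14(\mathbb E[u_ku_l])$. Inserting this in (1) gives $K\succeq\mathbf 1+\mathcal TK$, where $\mathbf 1$ is the all-ones matrix. Iterating gives $K\succeq\sum_{m\le n}\mathcal T^m\mathbf 1$. Expanding the sums shows that $(\mathcal T^m\mathbf 1)_{nn}=\|P_m\|^2$, and so

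$$K_{nn}\ge\|P\|^2.\tag{3}$$

Parts 1 and 2 now follow from (2) and Theorem 3.2 with $\mu=\lambda/2$.

For part 3, fix a pair and write $q=K_{2t-2,2t-2}$, $u=u_{2t-1}$ and $u'=u_{2t}$. The vector $v_{2t-1}=-v_{2t}$ is orthogonal to all earlier $v_k$. So (1) gives

$$K_{2t-2,2t-1}=q,\qquad K_{2t-1,2t-1}=q+\lambda_{2t-1}^2\mathbb E\sigma(u)^2,\qquad K_{2t,2t}=q+\mathbb E\big(\lambda_{2t-1}\sigma(u)-\lambda_{2t}\sigma(u')\big)^2 .$$

Since $q\ge1$, we have $\mathbb E\sigma(u)^2\le Cq$. The first two identities then give $\mathbb E(u-u')^2\le C\lambda_{2t-1}^2q$. As $\sigma$ is Lipschitz,

$$K_{2t-1,2t-1}\le q(1+C\lambda_{2t-1}^2),\qquad K_{2t,2t}\le q\big(1+C(\lambda_{2t-1}-\lambda_{2t})^2+C\lambda_{2t-1}^2\lambda_{2t}^2\big).\tag{4}$$

Multiplying over the pairs proves part 3. ∎

**Proof of Theorem 3.2(a).** Write $s=\|\Sigma\|$, and assume $s>0$. Expanding the square of $P_1=\sum_ix_i$ gives

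$$P_1\otimes P_1=P_2+P_2^{\top}+\Sigma,\qquad\text{so}\qquad s\le\|P_1\|^2+2\|P_2\|.\tag{5}$$

Thus $\|P\|^2\ge1+\min\{s/2,s^2/16\}$, which settles the case of bounded $s$. It remains to prove $\|P\|^2\ge\frac34e^{s/20}$. We do so by evaluating $P$ at operators and taking a determinant, which ignores the order of the factors.

We use two standard facts.

- On the complexified and completed tensor algebra, let $\ell(y)\xi=y\otimes\xi$ and $X(y)=\ell(y)+\ell(y)^*$ for $y\in\mathcal E$. Then $\tau(Q)=\langle Q1,1\rangle$ is a faithful normal tracial state on the von Neumann algebra generated by the $X(y)$. Moreover $\tau(X(y)^2)=\|y\|^2$ and $\|X(y)\|_{\rm op}\le2\|y\|$ [14, §2.6].
- The Fuglede–Kadison determinant $\Delta(Q)=\exp\tau(\log|Q|)$ is multiplicative on invertible elements of this algebra [15]. By Jensen's inequality, $\Delta(Q)^2\le\tau(Q^*Q)=\|Q1\|^2$.

Let $\eta=\Sigma/s$ and $y_j=\eta^{1/2}x_j$. Then $\|y_j\|\le1$ and $\sum_j\|y_j\|^2=s$. With $\mathrm i=\sqrt{-1}$, set

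$$Q=\big(1+\tfrac{\mathrm i}4X(y_n)\big)\cdots\big(1+\tfrac{\mathrm i}4X(y_1)\big).$$

Since $\log(1+t)\ge4t/5$ on $[0,1/4]$,

$$\log\Delta(Q)^2=\sum_j\tau\log\big(1+X(y_j)^2/16\big)\ge s/20 .$$

On the other hand, $Q1=\sum_m(\mathrm i/4)^mL_mP_m$, where $L_m$ is the linear map

$$L_m(e_1\otimes\cdots\otimes e_m)=X(\eta^{1/2}e_1)\cdots X(\eta^{1/2}e_m)1 .$$

Writing $X=\ell+\ell^*$ splits $L_m$ into $2^m$ maps. Each nonzero one contracts some disjoint pairs of tensor factors against $\eta$ and applies $\eta^{1/2}$ to the other factors. Such a map has norm at most $1$, because $\|\eta\|=1$. Therefore

$$\|Q1\|\le\sum_m2^{-m}\|P_m\|\le\sqrt{4/3}\,\|P\| ,$$

and the claim follows. ∎

**Proof of Theorem 3.2(b).** Put $T=\mu^4n$, so that the hypothesis reads $\mu\le T^{-2}$. By (a) and (2), we may assume $T\ge1200$ and $\|\Sigma\|\le T/10$. We construct a test tensor of norm at most $2^k$ whose inner product with $P$ is at least $4^k$, for some $k\ge T/1200$.

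*Step 1: closing short loops.* Cut $\{1,\dots,n\}$ into consecutive intervals of length $L=\lceil T\rceil$, the last possibly shorter, and call them *loops*. There are at most $2n/T=2\mu^{-4}$ loops. Let $\rho=\mu^2T$. At most $\|\Sigma\|^2/\rho^2\le\mu^{-4}$ eigenvalues of $\Sigma$ exceed $\rho$.

Let $U$ be spanned by the corresponding eigenvectors and by the sum of the $x_i$ over each loop. Then $\dim U\le3\mu^{-4}$, and the orthogonal projection $\Pi_U$ satisfies

$$\sum_i\|\Pi_Ux_i\|^2=\operatorname{tr}(\Pi_U\Sigma)\le\sqrt3\,\mu^{-2}\,T/10\le\mu^2n/2 .$$

Replace each $x_i$ by its projection onto $U^\perp$, and redefine $P$ and $\Sigma$ accordingly. This applies an orthogonal projection to $P$, so it does not increase $\|P\|$. Now every loop sums to zero, and

$$\|x_i\|\le\mu,\qquad\Sigma\preceq\rho I,\qquad\sum_i\|x_i\|^4\ge\frac{(\mu^2n/2)^2}{n}=\frac T4 .$$

*Step 2: the test tensor.* One loop contributes at most $L\mu^4\le1$ to the last sum. Starting from the left, group consecutive loops into *windows* that each contribute between $144$ and $145$, leaving a remainder below $144$. The number $k$ of windows satisfies $T/1200\le T/580-1\le k\le T$.

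Let $\Sigma_t$ be the sum of $x_i\otimes x_i$ over window $t$, and let $\eta_t=\Sigma_t/\|\Sigma_t\|$. By (2), $\|\Sigma_t\|\ge12$, so $\sum_t\eta_t\preceq\rho I$. Define

$$\Xi_t=(1-\eta_t)\otimes\cdots\otimes(1-\eta_1),\qquad P(i)=(1+x_i)\otimes\cdots\otimes(1+x_1),\qquad\phi_t(i)=\langle P(i),\Xi_t\rangle .$$

Then $\|\Xi_t\|\le2^t$ and $\phi_0(i)=\phi_t(0)=1$. From

$$P(i)=1+\sum_{j\le i}x_j+\sum_{l<j\le i}x_j\otimes x_l\otimes P(l-1)$$

we obtain

$$\phi_t(i)=\phi_{t-1}(i)-\sum_{l<j\le i}\langle x_j,\eta_tx_l\rangle\,\phi_{t-1}(l-1).\tag{6}$$

*Step 3: growth along every loop.* Let $\theta=1/(2L)$. We prove by induction on $t$ that, for every loop $(a,b]$,

$$|\phi_t(i)-\phi_t(a)|\le\theta\,\phi_t(a)\qquad(a\le i\le b),\tag{7}$$

and, when $t\ge1$,

$$\phi_t(b)-\phi_t(a)\ \ge\ \phi_{t-1}(b)-\phi_{t-1}(a)+\tfrac14\phi_{t-1}(a)\sum_{a<l\le b}\langle x_l,\eta_tx_l\rangle .\tag{8}$$

The case $t=0$ is trivial. Assume both statements for all smaller indices.

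To prove (8), subtract (6) at $a$ from (6) at $b$. The terms with $l\le a$ cancel, because the loop sums to zero. Writing $D=\sum_{a<l\le b}\langle x_l,\eta_tx_l\rangle$, we have for the same reason

$$-\sum_{a<l<j\le b}\langle x_j,\eta_tx_l\rangle=\frac D2,\qquad\text{while}\qquad\sum_{a<l<j\le b}|\langle x_j,\eta_tx_l\rangle|\le\frac{LD}2$$

by Cauchy–Schwarz. By (7) for $t-1$, replacing $\phi_{t-1}(l-1)$ with $\phi_{t-1}(a)$ costs at most $\theta\phi_{t-1}(a)LD/2=\phi_{t-1}(a)D/4$. This proves (8). Consequently, on loop endpoints and for $r\le t$, the value $\phi_r(i)$ is at least $1$ and is nondecreasing in both $r$ and $i$.

To prove (7), put $g_r(i)=\sum_{l\le i}\phi_{r-1}(l-1)x_l$. By (6),

$$\phi_t(j)-\phi_t(j-1)=-\sum_{r=1}^t\langle x_j,\eta_r\,g_r(j-1)\rangle .$$

Fix $a\le i<b$ and $r\le t$. In $g_r(i)$, replace each coefficient by the value of $\phi_{r-1}$ at the start of the loop containing $l$. Completed loops then contribute zero, and the current loop contributes a vector of norm at most $L\mu\,\phi_t(a)$. Each coefficient has changed by at most $\theta\phi_t(a)$, by (7) for $r-1$ and monotonicity. Since $\Sigma\preceq\rho I$,

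$$\|g_r(i)\|\le\big(\theta\sqrt{\rho n}+L\mu\big)\phi_t(a).$$

Cauchy–Schwarz and $\sum_r\eta_r\preceq\rho I$ give

$$\Big|\sum_r\langle x_j,\eta_rg_r\rangle\Big|\le\Big(\sum_r\langle x_j,\eta_rx_j\rangle\Big)^{1/2}\Big(\sum_r\langle g_r,\eta_rg_r\rangle\Big)^{1/2}\le\mu\rho\sqrt T\,\max_r\|g_r\| .$$

Sum this over at most $L$ values of $j$. Using $\sqrt{\rho n}=T/\mu$, $L\le2T$ and $\mu\le T^{-2}$, we get, for $a\le i\le b$,

$$\frac{|\phi_t(i)-\phi_t(a)|}{\theta\,\phi_t(a)}\le L\mu\rho\sqrt T\Big(\frac T\mu+2L^2\mu\Big)\le2\mu^2T^{7/2}+16\mu^4T^{9/2}\le1 .$$

This completes the induction.

*Step 4: conclusion.* Let $b_t$ be the last index of window $t$, with $b_0=0$. Summing (8) over the loops of that window and using monotonicity gives

$$\phi_t(b_t)\ge\big(1+\tfrac14\|\Sigma_t\|\big)\,\phi_{t-1}(b_{t-1})\ge4\,\phi_{t-1}(b_{t-1}).$$

Hence $\langle P,\Xi_k\rangle=\phi_k(n)\ge4^k$, and $\|P\|\ge2^k\ge2^{T/1200}$. ∎

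### 3.1 Interpretation and the limits of cancellation

**The first ensemble can be removed.** With independent blocks, (1) gives $\log K_{nn}\asymp\lambda^2n$. A pair of opposite blocks expands formally as $1-\lambda^2F'F+\cdots$, so it resembles a single block of scale $\lambda^2$. This explains the improvement to $\lambda^4n$.

**The second ensemble cannot be removed with it.** If $P_1=0$, identity (5) forces the symmetric part of $P_2$ to equal $-\Sigma/2$, whose terms cannot cancel. This already locates the threshold $n^{-1/4}$. Theorem 3.2 adds that the effect compounds through the higher ensembles.

**Counting terms does not suffice.** Suppose complex vectors were allowed, and take $x_j=e^{2\pi\mathrm ij/n}x$. Then $P=1-(-x)^{\otimes n}$, which is bounded for $\|x\|\le1$, although level $m$ still has $\binom nm$ terms. Any proof of explosion must therefore use more than their number. Ours uses the positivity in (2).

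## 4 The impact of $\lambda$

We now consider scales that vary with the block, stationary correlations, and the geometric complexity.

### 4.1 The impact of $\lambda$ at unbounded depth

For independent blocks, an infinite tower is stable when its scales are square summable. Correlation replaces squares by fourth powers.

**Corollary 4.1.** *Let $1\ge\lambda_1\ge\lambda_2\ge\cdots\ge0$. If $\sum_i\lambda_i^4=\infty$, then $K_{nn}\to\infty$ uniformly over all correlation schemes. If $\sum_i\lambda_i^4<\infty$, then the paired scheme has $\sup_iK_{ii}<\infty$.*

**Proof.** The first claim follows from (2), (3) and Theorem 3.2(a). The second follows from (4), since monotonicity gives $\sum_t(\lambda_{2t-1}-\lambda_{2t})^2\le1$. ∎

### 4.2 The impact of $\lambda$ under stationary correlations

Suppose that all $W_i$ are equal and that $\langle v_i,v_j\rangle=\gamma_{i-j}$. Here $\gamma$ is the autocorrelation of any real stationary sequence on $\mathbb Z$, and it may depend on $n$. The same recursion (1) describes branches $V_i\sigma(z)$ that have no inner matrix. Define

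$$\Gamma_k=\sum_{|j|\le k}\gamma_j,\qquad A_n=n\sum_{k=0}^{n-1}\Gamma_k^2 .$$

**Theorem 4.2.** *For $n\ge2$, we have $K_{nn}\ge1+c\lambda^4A_n$. If $\lambda^4A_n\le c$, then $K_{ii}\le1+C\lambda^2\sqrt{A_n}$ for all $i\le n$.*

So the tower approaches the identity when $\lambda\ll A_n^{-1/4}$ and explodes when $\lambda\gg A_n^{-1/4}$. No decay or sign condition on $\gamma$ is needed.

**Proof.** The upper bound is proved in Appendix C. For the lower bound, take an infinite sequence of unit vectors $v_i$ with inner products $\gamma_{i-j}$. Put $S_m=\sum_{i\le m}v_i$ and $N_m=\sum_{i<j\le m}v_j\otimes v_i$. By (3), $K_{nn}\ge1+(\lambda/2)^4\|N_n\|^2$.

We have $N_{m+1}=N_m+v_{m+1}\otimes S_m$, and $\langle S_m,v_i\rangle=\frac12(\Gamma_{i-1}+\Gamma_{m-i})$ for $i\le m$. Therefore

$$\|N_{m+1}\|^2-\|N_m\|^2=\sum_{i\le m}\langle S_m,v_i\rangle\Big(1+2\sum_{i<j\le m}\gamma_{m+1-j}\Big)=\frac12\sum_{i\le m}(\Gamma_{i-1}+\Gamma_{m-i})\,\Gamma_{m-i}.$$

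Symmetrizing under $i\mapsto m+1-i$ and summing over $m$ yields a sum of squares:

$$\|N_n\|^2=\frac14\sum_{k,l\ge0,\;k+l\le n-2}(\Gamma_k+\Gamma_l)^2.\tag{9}$$

Let $m=\lfloor n/2\rfloor$. Keeping only the terms with $k,l<m$ gives $\|N_n\|^2\ge A_m/2$. For $j\le m$, we have $\|S_j\|^2=\sum_{k<j}\Gamma_k\le\sqrt{A_m}$. As $n\le3m$, stationarity gives $\|S_n\|^2\le9\sqrt{A_m}\le9\sqrt2\,\|N_n\|$. Splitting $2n$ indices into two halves, we obtain

$$\sqrt{A_n/2}\le\|N_{2n}\|\le2\|N_n\|+\|S_n\|^2\le(2+9\sqrt2)\|N_n\| .$$

Thus $\|N_n\|^2\ge A_n/441$. ∎

**Remark 4.3.** Identity (9) also gives $\|N_n\|^2\le A_n$. By Appendix A, $\|M_2\|^2/d$ converges to a positive constant times $\|N_n\|^2$. So the critical scale is the one at which the term $\lambda^2M_2$ of the residual expansion becomes as large as the input.

Table 1 lists some examples. With alternating signs, $M_1=0$ for even $n$, yet the scale is no better than for independent blocks. In general $n\le A_n\le4n^4$. Mixing the first and last autocorrelations of the table with weights $\varepsilon$ and $1-\varepsilon$ gives $A_n\asymp n+\varepsilon^2n^4$. Up to constants, the critical scales of these schemes therefore fill exactly the range from $n^{-1}$ to $n^{-1/4}$.

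| Outer weights | $\gamma_k$ for $k\ge1$ | Order of $A_n$ | Critical scale |
|---|---|---|---|
| Tied | $1$ | $n^4$ | $n^{-1}$ |
| Long memory | $\asymp k^{-\alpha}$, $0<\alpha<1$ | $n^{4-2\alpha}$ | $n^{-1+\alpha/2}$ |
| Independent | $0$ | $n^2$ | $n^{-1/2}$ |
| Tied, alternating signs | $(-1)^k$ | $n^2$ | $n^{-1/2}$ |
| Differences of independent matrices | $-\frac12$ at $k=1$, then $0$ | $n$ | $n^{-1/4}$ |

*Table 1: Critical scales given by Theorem 4.2.*

### 4.3 The impact of $\lambda$ on complexity

Dherin and Munn measure the simplicity of a model by its geometric complexity [16], the mean squared Frobenius norm of its input Jacobian. Let $J$ be the limit in probability of $\|\nabla R(z)\|_F^2/d$ as $d\to\infty$. The Jacobian is computed by the chain rule with a fixed bounded version of $\sigma'$.

**Corollary 4.4.** *Parts 1 and 2 of Theorem 3.1 hold with $J$ in place of $K_{nn}$. If $\sigma'$ is Lipschitz, $n$ is even and $\lambda^4n\le1$, then the paired scheme has $\log J\le C\lambda^4n$.*

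**Proof.** By Appendix A, $J=J_{nn}$ for a positive semidefinite matrix satisfying

$$J_{ij}=1+\lambda^2\sum_{k\le i,\;l\le j}\langle v_k,v_l\rangle\langle w_k,w_l\rangle\,\mathbb E[\sigma'(u_k)\sigma'(u_l)]\,J_{k-1,l-1}.\tag{10}$$

Since $\sigma'(t)+\sigma'(-t)=1$ almost everywhere, each $\sigma'(u_k)$ has mean $1/2$. Hence $(\mathbb E[\sigma'(u_k)\sigma'(u_l)])\succeq\frac14\mathbf 1$. The Schur product theorem gives $(J_{ij})\succeq\mathbf 1+\mathcal T(J_{ij})$, and $J\ge\|P\|^2$ follows as in (3).

In the paired scheme, with $q,u,u'$ as before, (10) shows that each pair multiplies the diagonal entry by

$$1+\lambda^2\,\mathbb E\big(\sigma'(u)-\sigma'(u')\big)^2+\lambda^4\,\mathbb E\sigma'(u)^2\;\mathbb E\sigma'(u')^2 .$$

When $\lambda^4n\le1$, we have $q\le C$ and $\mathbb E(u-u')^2\le C\lambda^2$. For Lipschitz $\sigma'$, the factor is then at most $1+C\lambda^4$. ∎

For GELU, SiLU and softplus, $n^{-1/4}$ is thus optimal for both the signal and the Jacobian. For ReLU, the middle term above equals $\lambda^2\arctan(\lambda/\sqrt2)/\pi$, so pairing keeps the Jacobian bounded only up to $\lambda\asymp n^{-1/3}$.

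## 5 Conclusion

Correlation across depth can cancel the first ensemble in the residual expansion, but not the first two together. For wide Gaussian networks this makes $n^{-1/4}$ the largest stable scale, and the simplest cancelling scheme is already optimal up to constants.

Two gaps remain. For $\lambda\gg n^{-2/9}$, we prove that the optimal value of $\log K_{nn}$ lies between constant multiples of $\lambda^2\sqrt n$ and $\lambda^4n$, but we do not determine its order. For ReLU, the largest scale at which some scheme has a bounded Jacobian lies between $n^{-1/3}$ and $n^{-1/4}$, and we do not locate it further. We also make no claim about how these correlations evolve during training.

## Appendix A: The wide limit

We use the following case of Yang's master theorem [17, Theorem 5.4].

> Start with finitely many independent $d\times d$ matrices with i.i.d. $N(0,1/d)$ entries, and finitely many independent standard Gaussian vectors. Generate further vectors by a finite list of instructions that does not depend on $d$. Each is either a linear combination of earlier vectors, or a product $G\varphi(g^1,\dots,g^m)$, where $G$ is one of the matrices and $\varphi$ is a polynomially bounded measurable function applied coordinatewise to earlier vectors. Then, for every polynomially bounded measurable $\psi$,
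> $$\frac1d\sum_{\alpha=1}^d\psi(g^1_\alpha,g^2_\alpha,\dots)\to\mathbb E\psi(Z^1,Z^2,\dots)\quad\text{almost surely.}$$
> The vector $Z$ is centered Gaussian and respects the linear combinations. The initial vectors give independent standard variables, uncorrelated with all products. Two products $G\varphi$ and $G'\tilde\varphi$ have covariance $\mathbb E[\varphi(Z)\tilde\varphi(Z)]$ if $G=G'$, and zero otherwise.

The forward pass has this form once we substitute $V_i=\sum_av_{ia}G_a$ and $W_i=\sum_aw_{ia}\tilde G_a$. The covariance rule gives (1), with $u_k$ the limit variable of $W_kh_{k-1}$. When all $W_i$ are equal, the same rule gives

$$\|M_2\|^2/d\to\mathbb E\sigma(u_1)^2\;\mathbb E\sigma'(u_1)^2\;\|N_n\|^2 .$$

For the Jacobian, take an independent $\xi\sim N(0,I_d)$ and define

$$\delta_0=\xi,\qquad\delta_i=\delta_{i-1}+\lambda V_i\big(\sigma'(W_ih_{i-1})\odot W_i\delta_{i-1}\big).$$

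Inner products between these new vectors and those of the forward pass are odd in $\xi$, so their deterministic limits vanish. The two Gaussian families are therefore independent, and $J_{ij}=\lim\langle\delta_i,\delta_j\rangle/d$ satisfies (10).

Given the weights and $z$, the variable $\|\delta_n\|^2/d$ has mean $\|\nabla R(z)\|_F^2/d$ and variance at most $2\|\nabla R(z)\|_{\rm op}^4/d$. For fixed $n$, this operator norm is bounded in probability. Hence $J=J_{nn}$.

## Appendix B: Explosion at polynomial width

The threshold is already present at widths polynomial in the depth. We have not optimized the exponent.

**Proposition B.1.** *Let $\sigma$ be the ReLU and let $d\ge Cn^{14}$. For every correlation scheme, with probability at least $1-Ce^{-n}$,*

$$\max_{i\le n}\|h_i\|^2/d\ge\lambda^2\sqrt n/512 .$$

**Proof.** Write $V_ih=G(v_i\otimes h)$ and $W_ih=\tilde G(w_i\otimes h)$, where $G$ and $\tilde G$ are Gaussian $d\times nd$ matrices. The forward pass applies each of them to $n$ vectors, each determined by $z$ and the earlier results. Orthonormalize these vectors in order, separately for each matrix. When a vector lies in the span of the earlier ones, add a new orthogonal unit vector chosen from the past alone.

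By Gaussian conditioning, as in [18], the image of each new unit vector is $N(0,I_d/d)$ and independent of the past. In these bases, the restriction $\tilde G_0$ of $\tilde G$ is a $d\times n$ matrix with i.i.d. $N(0,1/d)$ entries. The restriction of $G$, with $z/\sqrt d$ adjoined as a column, is such a matrix of size $d\times(n+1)$.

With probability at least $1-Ce^{-n}$, two events hold.

- Both matrices have all their singular values in $[1/2,2]$; see [19, Theorem 4.6.1].
- For all unit $y,y'\in\mathbb R^n$, the inner product $\langle\sigma(\tilde G_0y),\sigma(\tilde G_0y')\rangle$ is within $\varepsilon=C\sqrt{n\log d/d}\le n^{-6}$ of its mean. This follows from Bernstein's inequality on a $1/d$-net of size at most $(3d)^n$, extended to the sphere by $\|\tilde G_0\|_{\rm op}\le2$.

Let $\hat K_{ij}=\langle h_i,h_j\rangle/d$ and $M=\max_i\hat K_{ii}$. Let $\hat\Phi$ be the Gram matrix of the vectors $\sigma(W_kh_{k-1})/\sqrt d$. The second event, homogeneity and the parity argument preceding (3) give

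$$\hat\Phi\succeq\tfrac14\big(\langle w_k,w_l\rangle\hat K_{k-1,l-1}\big)-n\varepsilon MI .$$

The first event shows that $4\hat K$ dominates the right side of (1) with $\hat\Phi$ in place of the expectations. Hence

$$4\hat K\succeq\mathbf 1+\mathcal T\hat K-n\varepsilon M\,Y,\qquad Y_{ij}=\min(i,j).$$

Apply this three times and drop the positive semidefinite term containing $\mathcal T^3\hat K$. The map $\mathcal T$ multiplies the largest absolute entry by at most $n^2$, so

$$M\ge\tfrac1{64}\big(1+\|P_1\|^2+\|P_2\|^2\big)-n^6\varepsilon M .$$

By (5) and (2), the bracket is at least $\|\Sigma\|\ge\lambda^2\sqrt n/4$. ∎

## Appendix C: Stability below the critical scale

We prove the upper bound in Theorem 4.2. For $0\le i,j\le n$, let $\Phi_{ij}=\mathbb E[\sigma(Z_i)\sigma(Z_j)]$ with $Z\sim N(0,K)$. For $0\le i<n$, equation (1) gives

$$p_{ij}:=K_{i+1,j}-K_{ij}=\lambda^2\sum_{l=0}^{j-1}\gamma_{l-i}\Phi_{il},\qquad r_i:=K_{i+1,i+1}-K_{ii}=2p_{ii}+\lambda^2\Phi_{ii}.$$

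Assume for now that every $K_{ii}\le2$. Then there is a constant $B$, depending only on $\sigma$, such that

$$|\Phi_{ij}|\le B,\qquad|\Phi_{i,l+1}-\Phi_{il}|\le B\big(|p_{li}|+|r_l|\big).\tag{11}$$

Indeed, let $Z,Z'$ be standard Gaussians with correlation $\varrho$. The quantity $\mathbb E[\sigma(sZ)\sigma(s'Z')]$ is bounded and Lipschitz in $s,s'\in[1,\sqrt2]$. By Gaussian integration by parts, it is also Lipschitz in $\varrho$, with constant $ss'\operatorname{Lip}(\sigma)^2$. On this range, $s,s',\varrho$ are Lipschitz functions of the covariance matrix, which proves (11).

Put $H_x=\Gamma_{x-1}/2$ for $x\ge1$ and $H_x=-\Gamma_{-x}/2$ for $x\le0$. Then $H_{x+1}-H_x=\gamma_x$. Also $\sum_{x=1-n}^nH_x^2\le g^2$, where $g=\sqrt{A_n/n}$. Summation by parts gives

$$p_{ij}=\lambda^2\big(H_{j-i}\Phi_{ij}-H_{-i}\Phi_{i0}-E_{ij}\big),\qquad E_{ij}=\sum_{l=0}^{j-1}H_{l+1-i}\,(\Phi_{i,l+1}-\Phi_{il}).$$

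Since $H_0=-1/2$, the diagonal term cancels in $r_i$, leaving

$$r_i=-2\lambda^2\big(H_{-i}\Phi_{i0}+E_{ii}\big).$$

Let $\mathcal N=\|r\|_2+\max_j\|p_{\cdot j}\|_2$. By (11) and Cauchy–Schwarz, $|E_{ij}|\le Bg\mathcal N$. Taking $\ell^2$ norms over $i$ in the last two displays gives

$$\mathcal N\le4B\lambda^2g+3B\lambda^2\sqrt{A_n}\;\mathcal N .$$

If $B\lambda^2\sqrt{A_n}\le1/16$, then $\mathcal N\le8B\lambda^2g$, and so

$$K_{ii}-1\le\sqrt n\,\|r\|_2\le8B\lambda^2\sqrt{A_n}\le\tfrac12 .$$

On this range of $\lambda$, therefore, $\max_iK_{ii}$ never lies in $(3/2,2]$. It is continuous in $\lambda$ and equals $1$ at $\lambda=0$, so the assumption $K_{ii}\le2$ holds throughout the range. ∎
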